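# Iteration Bounds for Lagrangian Support Vector Machine Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian support vector machine (LSVM) iteration and the finite Newton method need few iterations in practice, although the available rates depend on a condition number. We prove much smaller bounds when the labels are noisy. The $m$ points in $R^n$ and the kernel are arbitrary and fixed. The labels are independent, and each takes either value with probability at least $\eta$.

Suppose every leverage score is at most a small constant times $\eta/\log^2m$. Then, with high probability, LSVM with parameter $\alpha=1/\nu$, and a finite Newton method safeguarded by an LSVM step, reduce the objective error by a factor $\varepsilon$ in $O(\eta^{-1}\log(1/\varepsilon))$ iterations, whatever the dimension and the error weight $\nu$. Without the leverage assumption the bound is multiplied by $O((1+\kappa)\log^2(m(1+\kappa)))$, where $\kappa$ is $\nu$ times the largest squared norm of a point. For all data and all $\nu$, a variant that stores $O(n/\eta)$ points, up to logarithmic factors, needs $O(\eta^{-1}\log(1/\varepsilon))$ passes. Examples without an offset show that for LSVM the factor $1/\eta$ is necessary and the leverage threshold is optimal up to one logarithm.

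**Keywords** *classification, Lagrangian support vector machines, Newton method, label noise, quadratic growth*

## 1 Introduction

This paper bounds the number of linear systems needed to train a support vector machine with squared slacks. The LSVM iteration of Mangasarian and Musicant [14] solves this problem using one matrix factorization. The finite Newton method of Fung and Mangasarian [8], like its primal counterparts [13, 10], solves a new system at each step and was reported to stop after six or seven steps. The termination proof in [8] gives no iteration bound. The rate in [14] gives a bound proportional to $1+\nu\|H\|^2$, where $H$ is the signed data matrix, and this typically grows linearly with the number of points. Later global rates for related Newton methods [18, 2] also depend on a condition number or an equivalent growth constant.

We leave the points arbitrary and assume only that the labels are independent, each taking either value with probability at least $\eta$. With probability at least $1-1/m$, the following work reduces the objective error by a factor $\varepsilon$.

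| Assumption on the points | Method | Iterations |
|---|---|---|
| Leverage scores at most a small constant times $\eta/\log^2m$ | LSVM or safeguarded Newton | $O(\eta^{-1}\log\frac1\varepsilon)$ |
| None | LSVM or safeguarded Newton | $O((1+\kappa)\eta^{-1}\log^2(m(1+\kappa))\log\frac1\varepsilon)$ |
| None | LSVM with $O(n\eta^{-1}\log^2m\,\log(1+\kappa m))$ points treated exactly | $O(\eta^{-1}\log\frac1\varepsilon)$ |

LSVM is used with $\alpha=1/\nu$ throughout. Without noise it can need a number of iterations proportional to $m$, even when $\kappa=1$ and all leverage scores are at most $2/m$.

The mechanism is specific to the squared slack. Whatever a classifier predicts at a point, at least one of the two possible labels makes the point a support vector. At a *fixed* classifier, the expected generalized Hessian is therefore at least $\eta$ times the Hessian of the least squares problem. This observation does not by itself give a theorem. The solution depends on the labels, and when the data are separable there are classifiers with no support vectors at all, so no useful Hessian bound holds uniformly. Our main result, Theorem 3.3, shows that the objective nevertheless grows quadratically around its solution in the least squares norm, in every direction and at every distance.

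The model is in the spirit of smoothed analysis [20] and of linear programming with randomly oriented inequalities [1]. Average-case iteration counts are known for least squares with a random data matrix [17], and Hessian bounds are known for logistic regression with a random design [4]. Measures of nonseparability govern first-order methods and coresets for logistic regression [7, 15]. Our bounds need neither a random data matrix nor nonseparable data.

Dual coordinate ascent [19] needs about $1+\kappa$ passes, up to logarithms, even without noise, but each pass consists of $m$ sequential updates. Against that method, the second row of the table saves sequential steps and not arithmetic. The iteration counts in the first and third rows do not involve $\kappa$. The worst-case streaming algorithms of [3], for the hard margin problem, use a number of passes that grows with the dimension.

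Our results have three limitations. They do not cover Newton's method with only an Armijo stepsize. The bound for exact termination involves the logarithm of a nondegeneracy gap. Finally, the constants are large, so we obtain the order of the iteration count and not the figure of six or seven.

Section 2 describes the problem, the two iterations and the noise model. Section 3 proves quadratic growth. Section 4 derives the iteration bounds and finite termination, and Section 5 gives lower bounds for LSVM.

Our notation is as follows. A prime denotes transposition, $e$ is a vector of ones, and $H_i$ is row $i$ of $H$. The plus function $(\cdot)_+$ replaces negative components by zeros. The Euclidean norm is $\|\cdot\|$, and $\|v\|_M^2:=v'Mv$. We write $M\succeq N$ when $M-N$ is positive semidefinite. For a differentiable convex function $\psi$,
$$D_\psi(w,v):=\psi(w+v)-\psi(w)-\nabla\psi(w)'v\ge0 .$$
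Constants implied by $O(\cdot)$ are absolute, and $m\ge3$.

## 2 Linear and Nonlinear Kernel Classification with Noisy Labels

We are given vectors $x_1,\dots,x_m\in R^n$ with labels $d_i\in\{-1,1\}$, and $H$ is the matrix with rows $H_i=d_ix_i'$. Eliminating the slacks from the formulation [8, Equation (6)] and dividing by $\nu>0$ gives
$$\min_{w\in R^n}\ f(w):=\frac1{2\nu}\|w\|^2+\frac12\|(e-Hw)_+\|^2. \tag{1}$$
Let $\bar w$ be the unique solution and $\bar f:=f(\bar w)$.

For a linear classifier with data matrix $A$ we take $x_i'=[A_i\ \ {-1}]$, so that the last component of $w$ is the offset. For a nonlinear classifier we take $x_i'=[K(A_i,A')\ \ {-1}]$, where $K$ is any kernel. A reduced kernel is also allowed if its columns are chosen without using the labels. Nothing below depends on how the $x_i$ were produced. Define
$$Q:=\frac I\nu+HH',\qquad M:=\frac I\nu+H'H=\frac I\nu+\sum_{i=1}^mx_ix_i',\qquad \kappa:=\nu\max_i\|x_i\|^2. \tag{2}$$
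The matrix $M$ does not depend on the labels. The numbers $x_i'M^{-1}x_i$ are the *leverage scores*. Their sum is at most $n$.

The dual of (1) minimizes $\frac12u'Qu-e'u$ over $u\ge0$, with $w=H'u$. The LSVM iteration [14] is
$$u^{k+1}=Q^{-1}\big(e+((Qu^k-e)-\alpha u^k)_+\big),\qquad 0<\alpha<2/\nu .$$
We take $\alpha=1/\nu$. Since $H'Q^{-1}=M^{-1}H'$, the vectors $w^k=H'u^k$ satisfy $w^{k+1}=T(w^k)$, where
$$T(w):=M^{-1}H'\big(e+(Hw-e)_+\big)=w-M^{-1}\nabla f(w). \tag{3}$$
The Newton point at $w$ is
$$\hat w:=\Big(\frac I\nu+H_S'H_S\Big)^{-1}H_S'e,\qquad S:=\{i:H_iw<1\}, \tag{4}$$
where $H_S$ consists of the rows indexed by $S$. Apart from the treatment of ties, successive full Newton steps on the implicit Lagrangian [8] produce these same classifiers.

Our **noise model** is that the $x_i$ are fixed, the labels are independent, and
$$\Pr(d_i=1)\ge\eta_i,\qquad\Pr(d_i=-1)\ge\eta_i,\qquad i=1,\dots,m. \tag{5}$$
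For example, any labeling may be chosen and each label then flipped with probability $\eta\le1/2$. The $\eta_i\in[0,1/2]$ are only lower bounds, and some may be zero.

For $\theta\in(0,1]$ and $\delta\in(0,1)$, put
$$L:=\ln\frac m{\theta\delta},\qquad N:=\frac I\nu+\theta\sum_{i=1}^m\eta_ix_ix_i'. \tag{6}$$
We shall require, for a small absolute constant $c_0$ fixed in Section 3, that
$$\theta\,x_i'N^{-1}x_i\le\frac{c_0}{L^2}\quad\text{whenever }\eta_i>0. \tag{7}$$

When all $\eta_i$ equal $\eta>0$ we have $N\succeq\theta\eta M$, and (7) holds in each of the following cases.

**(a) Small leverage scores.** Here $\theta=1$ and $x_i'M^{-1}x_i\le c_0\eta/\ln^2(m/\delta)$ for all $i$.

**(b) Arbitrary points.** Here $\theta=c_1/((1+\kappa)\Lambda^2)$, where $\Lambda:=\ln(m(1+\kappa)/\delta)$ and $c_1$ is a small absolute constant. To check (7), note that $x_i'N^{-1}x_i\le\kappa$ and $L\le\Lambda(2+\ln(1/c_1))$. It therefore suffices that $c_1(2+\ln(1/c_1))^2\le c_0$.

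## 3 Quadratic Growth of the Objective Function

We need the dual Sudakov inequality in the following form. We include its standard Gaussian proof [11, Section 3.3].

**Lemma 3.1 Covering of the Unit Ball** *Let $a_i$, $i\in J$, be at most $m$ vectors with $\|a_i\|^2\le\tau$. For each $\epsilon>0$ there is a set $\mathcal C(\epsilon)$ with*
$$|\mathcal C(\epsilon)|\le2\exp\big(4\tau\ln(4m)/\epsilon^2\big)$$
*such that every $v$ with $\|v\|\le1$ has some $z\in\mathcal C(\epsilon)$ satisfying $\max_i|a_i'(v-z)|\le\epsilon$.*

**Proof** Let $g$ be a centered Gaussian vector with covariance $\sigma^2I$, where $\sigma^2=\epsilon^2/(8\tau\ln(4m))$. By a union bound, the symmetric set $Z:=\{z:\max_i|a_i'z|\le\epsilon/2\}$ contains $g$ with probability at least $1/2$. By symmetry, for $\|v\|\le1$,
$$\Pr(g\in v+Z)\ge\tfrac12\exp(-1/(2\sigma^2)).$$
If points of the unit ball are pairwise more than $\epsilon$ apart in the seminorm $\max_i|a_i'\cdot|$, their translates of $Z$ are disjoint. There are thus at most $2\exp(1/(2\sigma^2))$ such points, and a maximal family is the required set. $\square$

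We next treat labels that are fair coins. All other labels will be absorbed into a fixed convex function $G$.

**Proposition 3.2 Quadratic Growth for Fair Labels** *The following holds for every sufficiently small absolute constant $c_0>0$. Let $\theta\in(0,1]$, $L\ge\ln(m/\theta)$ and $\tau:=2c_0/L^2$. Let $a_i$, $i\in J$, be at most $m$ vectors, and let $R$ be positive definite, with*
$$\|a_i\|^2\le\tau,\qquad R+\sum_{i\in J}a_ia_i'=I .$$
*Let $G\ge0$ be a fixed differentiable function such that $G(w)-\frac12w'Rw$ is convex. For independent fair signs $d_i$, define*
$$\ell_i(w):=\frac1{2\theta}\big(\sqrt\theta-d_ia_i'w\big)_+^2,\qquad\phi:=G+\sum_{i\in J}\ell_i,$$
*and suppose that $\phi(0)\le m/2$. Then, with probability at least $1-\frac12\exp(-L)$, the minimizer $w_0$ of $\phi$ satisfies*
$$\phi(w)-\phi(w_0)\ge2^{-14}\|w-w_0\|^2\quad\text{for all }w .$$

**Proof** We add a regularization term and remove it in small steps. At each step we show that a loss of curvature would allow many labels to be predicted from the others and from a short description. This is a compression argument in the sense of [12]. The decomposition by magnitude in part (iii) is borrowed from proofs of restricted isometry, such as [9].

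Put $c:=2^{-11}$ and $b:=\sqrt\theta$. Implied constants below do not depend on $c_0$.

**(i) Points that supply curvature.** For $w,v\in R^n$ write $s_i:=b-d_ia_i'w$ and $\xi_i:=a_i'v$, and set
$$g_i:=\begin{cases}\theta|\xi_i|/4&\text{if }d_i\xi_i\ge0,\\ -|\xi_i|/2&\text{if }d_i\xi_i<0.\end{cases}$$
Call $i$ *curved* for $(w,v)$ if $s_i\ge g_i$, and *firmly curved* if $s_i\ge g_i+\theta b/2$. We have
$$D_{\ell_i}(w,v)=\frac{\xi_i^2}\theta\int_0^1(1-\sigma)\,\mathbf 1\{s_i-\sigma d_i\xi_i>0\}\,d\sigma .$$
For a curved index, the indicator equals one on $(0,\theta/4)$ if $d_i\xi_i>0$, and on $(1/2,1)$ if $d_i\xi_i<0$. Hence
$$D_{\ell_i}(w,v)\ge\xi_i^2/8\quad\text{whenever $i$ is curved for }(w,v). \tag{8}$$

For $\lambda\ge0$ let $w_\lambda$ minimize $\phi_\lambda(w):=\phi(w)+\frac\lambda2\|w\|^2$. Consider the two properties
$$P_\lambda:\qquad\lambda\|v\|^2+v'Rv+\sum_{i\text{ curved for }(w_\lambda,v)}\xi_i^2\ \ge\ c\|v\|^2\quad\text{for all }v,$$
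$$P_\lambda^+:\qquad v'Rv+\sum_{i\text{ firmly curved for }(w_\lambda,v)}\xi_i^2\ \ge\ c\|v\|^2\quad\text{for all }v.$$
By (8), $P_\lambda$ implies
$$\phi_\lambda(w_\lambda+v)-\phi_\lambda(w_\lambda)\ge\frac c8\|v\|^2\quad\text{for all }v. \tag{9}$$
It is therefore enough to prove $P_0$. Taking $v=-w_\lambda$ in (9), and using $\phi_\lambda\ge0$ and $\phi_\lambda(0)\le m/2$, also gives
$$\|w_\lambda\|\le r_0:=2\sqrt{m/c}. \tag{10}$$

**(ii) Continuation in $\lambda$.** Put $h:=c\theta b/(32r_0)\le c/8$. Suppose $P_\lambda$ and $P_\lambda^+$ hold, and let $\tilde\lambda\ge0$ satisfy $0\le\lambda-\tilde\lambda\le h$. With $v:=w_{\tilde\lambda}-w_\lambda$, inequality (9) and the optimality of $w_{\tilde\lambda}$ give
$$\frac c8\|v\|^2\le\frac{\lambda-\tilde\lambda}2\big(\|w_{\tilde\lambda}\|^2-\|w_\lambda\|^2\big)\le hr_0\|v\|+\frac h2\|v\|^2 .$$
Thus $\|v\|\le16hr_0/c=\theta b/2$. Since $\|a_i\|\le1$, each $s_i$ changes by at most $\theta b/2$ on passing from $w_\lambda$ to $w_{\tilde\lambda}$. For any displacement, an index that is firmly curved at $w_\lambda$ is therefore curved at $w_{\tilde\lambda}$. Hence $P_{\tilde\lambda}$ holds.

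Property $P_c$ is trivial, and a fixed grid with $\exp(O(L))$ points and spacing at most $h$ leads from $c$ to $0$. It suffices to prove, for each fixed $\lambda$, that
$$\Pr\big(P_\lambda\text{ holds and }P_\lambda^+\text{ fails}\big)\le\exp\Big(O(L)-\frac L{800c_0}\Big). \tag{11}$$
For small $c_0$, a union bound over the grid then completes the proof.

**(iii) A failure is concentrated at one magnitude.** Suppose $P_\lambda$ holds and $P_\lambda^+$ fails for a vector $v$. Let $\rho:=\|v\|>0$. Since $v'Rv+\sum_i\xi_i^2=\rho^2$,
$$\sum_i\xi_i^2>(1-c)\rho^2,\qquad\sum_{i\text{ firmly curved}}\xi_i^2<c\rho^2 .$$

Let $t$ range over $2^{-1},\dots,2^{-j}$, where $j:=\lceil\log_2(4\sqrt m)\rceil\le4L$. For each $t$ choose $v^t\in\mathcal C(t/4)$ approximating $v/\rho$ as in Lemma 3.1, and put
$$U_t:=\{i:\ 3t/4<|a_i'v^t|\le9t/4\}.$$
Then
$$\{i:\ t\rho<|\xi_i|\le2t\rho\}\ \subseteq\ U_t\ \subseteq\ \{i:\ t\rho/2<|\xi_i|\le5t\rho/2\}. \tag{12}$$
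Let $V_t$ consist of the firmly curved members of $U_t$. Indices with $|\xi_i|\le2^{-j}\rho$ contribute at most $\rho^2/16$ to $\sum_i\xi_i^2$. The two inclusions in (12) therefore give
$$\sum_tt^2|U_t|\ge\frac14\Big(1-c-\frac1{16}\Big)>\frac15,\qquad\sum_tt^2|V_t|\le\frac{16}3c<\frac1{200}.$$
Consequently some $t$ has $t^2(|U_t|-20|V_t|)\ge1/(40L)$. Fix this $t$ and put $p:=|U_t|$ and $B:=U_t\setminus V_t$. As $U_t$ is nonempty, (12) gives $t<2\sqrt\tau$. Hence
$$|V_t|\le\frac p{20},\qquad p\ge\frac1{40Lt^2}\ge\frac1{160L\tau}. \tag{13}$$

Put $\omega:=t\rho+b$. No index of $B$ is firmly curved, and this has two consequences.

First, $s_i\le\theta(|\xi_i|/4+b/2)\le\theta\omega$ for $i\in B$. Since $\nabla\ell_i(w_\lambda)=-(s_i)_+d_ia_i/\theta$ and $\sum_ia_ia_i'\preceq I$,
$$\Big\|\sum_{i\in B}\nabla\ell_i(w_\lambda)\Big\|\le\omega\sqrt p. \tag{14}$$

Second, for $i\in B$ the number $d_ia_i'w_\lambda=b-s_i$ exceeds $b/2-|\xi_i|/4$ when $d_i\xi_i>0$, and exceeds $b/2+|\xi_i|/2$ when $d_i\xi_i<0$. In both cases,
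$$d_ia_i'\Big(w_\lambda+\frac38v\Big)>\frac b2+\frac{|\xi_i|}8\ge\frac\omega{16}\qquad(i\in B). \tag{15}$$

**(iv) Predicting the labels of $B$.** Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $\sum_{i\in B}a_ia_i'$ with eigenvalue greater than $c/2$. This matrix has trace at most $\tau p$ and norm at most one, so
$$\operatorname{rank}\Pi\le\frac{2\tau p}c,\qquad\sum_{i\in B}a_ia_i'\preceq\Pi+\frac c2I. \tag{16}$$
Fix a Euclidean $b$-net $\mathcal Q_B$, depending only on $B$, of the ball of radius $r_0$ in the range of $\Pi$. The volume bound allows
$$|\mathcal Q_B|\le(1+2r_0/b)^{\operatorname{rank}\Pi}=\exp(O(\tau Lp)).$$
By (10), some $q\in\mathcal Q_B$ satisfies $\|\Pi w_\lambda-q\|\le b$. Define
$$\psi(w):=\phi_\lambda(w)-\sum_{i\in B}\ell_i(w)+\frac18\|\Pi w-q\|^2 .$$
This function is strongly convex. For given $B$ and $q$, its minimizer $w^\circ$ is determined by the labels outside $B$.

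By (8), $P_\lambda$ and (16), every $y\in R^n$ satisfies
$$D_\psi(w_\lambda,y)\ge\frac18\Big(c\|y\|^2-\sum_{i\in B}(a_i'y)^2+\|\Pi y\|^2\Big)\ge\frac c{16}\|y\|^2 .$$
By (14), $\|\nabla\psi(w_\lambda)\|\le\omega\sqrt p+b/4\le2\omega\sqrt p$. Since $\psi(w^\circ)\le\psi(w_\lambda)$, it follows that
$$\|w^\circ-w_\lambda\|\le32\omega\sqrt p/c .$$
Also $\rho\le\omega/t\le\omega\sqrt{40Lp}$ by (13). Hence
$$\Big\|w_\lambda+\frac38v-w^\circ\Big\|\le\omega W,\qquad W:=\big(32/c+\sqrt{40L}\big)\sqrt p .$$
Apply Lemma 3.1 to this vector divided by $\omega W$. Together with (15), it yields $z\in\mathcal C(1/(16W))$ such that
$$d_ia_i'(w^\circ+\omega Wz)>0\quad\text{for all }i\in B. \tag{17}$$

**(v) Counting.** Call a tuple $(t,v^t,V_t,q,z)$ satisfying (13) a *description*. The list of possible descriptions does not depend on the labels, and a description determines $U_t$, $p$, $B$ and $W$.

Fix a description and the labels outside $B$. This fixes $w^\circ$. Each $a_i'(w^\circ+\omega Wz)$ is affine in $\omega$. As $\omega$ ranges over $(0,\infty)$, these numbers therefore produce at most $m+1$ sign vectors on $B$ without zero entries. The probability that (17) holds for some $\omega$ is thus at most
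$$(m+1)2^{-|B|}\le(m+1)\exp(-0.65p).$$

For given $t$ and $p$, we count descriptions as follows.

- There are at most $2\exp(O(\tau L/t^2))\le2\exp(O(\tau L^2p))$ choices of $v^t$, by Lemma 3.1 and (13).
- There are at most $\sum_{i\le p/20}\binom pi\le\exp(0.2p)$ choices of $V_t$.
- There are at most $\exp(O(\tau Lp))$ choices of $q$.
- There are at most $2\exp(O(\tau LW^2))\le2\exp(O(\tau L^2p))$ choices of $z$.

Since $\tau L^2=2c_0$, the product is at most $4\exp(0.25p)$ when $c_0$ is small. There are at most $4L$ values of $t$ and $m$ values of $p$, and (13) gives $p\ge L/(320c_0)$. The probability in (11) is therefore at most
$$16Lm(m+1)\exp\Big(-\frac{0.4\,L}{320c_0}\Big).$$
This proves (11) and the proposition. $\square$

From now on $c_0\le1/24$ is a constant for which Proposition 3.2 holds.

**Theorem 3.3 Quadratic Growth under Label Noise** *Let the labels be independent and satisfy (5), and let (7) hold. Then, with probability at least $1-\delta$,*
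$$f(w)-\bar f\ge2^{-15}\|w-\bar w\|_N^2\quad\text{for all }w\in R^n. \tag{18}$$

**Proof** Generate the labels in two stages. First place each $i$ in a set $J$, independently, with probability $2\eta_i$. Then give each $i\in J$ a fair label. Give each $i\notin J$ the label $1$ with probability $(\Pr(d_i=1)-\eta_i)/(1-2\eta_i)$. By (5) this is well defined and has the correct distribution.

Put $N_J:=I/\nu+\theta\sum_{i\in J}x_ix_i'$. Its expectation $\bar N$ satisfies $\bar N\succeq N$. We use the matrix Chernoff inequality [21, Theorem 1.1] in the following form. If independent positive semidefinite $r\times r$ matrices have norms at most $\beta$ and their sum has expectation $I$, then the sum has an eigenvalue at most $1/2$ with probability at most $r\exp(-1/(8\beta))$.

Apply this to $\bar N^{-1/2}N_J\bar N^{-1/2}$ on the span of the $x_i$, which has dimension at most $m$. On the orthogonal complement $N_J$ and $N$ coincide. By (7) we may take $\beta=c_0/L^2$, after splitting the deterministic term into sufficiently many equal parts. Thus $N_J\succeq N/2$, except with probability at most $m\exp(-L^2/(8c_0))\le\delta/2$.

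Condition on such a set $J$ and on the labels outside it. Change variables to $N_J^{1/2}w$, and set
$$a_i:=\sqrt\theta\,N_J^{-1/2}x_i,\qquad R:=N_J^{-1}/\nu .$$
Let $G$ consist of the regularization term and the losses outside $J$. Then $f$ becomes the function $\phi$ of Proposition 3.2, with $\|a_i\|^2\le2c_0/L^2$ and $\phi(0)=m/2$. Except with conditional probability at most $\frac12\exp(-L)\le\delta/2$, we obtain
$$f(w)-\bar f\ge2^{-14}\|w-\bar w\|_{N_J}^2\ge2^{-15}\|w-\bar w\|_N^2\quad\text{for all }w.\qquad\square$$

## 4 Safeguarded Finite Newton Classification Method

The following algorithm uses the LSVM step where [8] uses an Armijo stepsize. The safeguard requires no additional factorization, because $M$ is the Newton matrix of the first iteration. Combining Newton steps with a convergent first-order step is a familiar device [18].

**Algorithm 4.1 Safeguarded Newton Algorithm for (1)** *Set $w^0=0$. For $k=0,1,\dots$:*

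*(i) Compute the Newton point $\hat w^k$ from (4). Stop if $\nabla f(\hat w^k)=0$.*

*(ii) Choose $w^{k+1}$ such that*
$$f(w^{k+1})\le f(T(w^k)). \tag{19}$$
*For example, take whichever of $\hat w^k$ and $T(w^k)$ has the smaller objective value.*

We analyze (19) together with a variant that treats a set $C$ of points exactly. Put $M_C:=I/\nu+\sum_{i\notin C}x_ix_i'$, and let $T_C(w)$ minimize
$$F_w(v):=\frac1{2\nu}\|v\|^2+\frac12\sum_{i\in C}(1-H_iv)_+^2+\frac12\sum_{i\notin C}\big(\max\{1,H_iw\}-H_iv\big)^2. \tag{20}$$
For $C=\emptyset$ these are $M$ and $T(w)$. The next lemma is the usual passage from quadratic growth to linear convergence; see [16].

**Lemma 4.2 Progress of One Step** *Suppose that $0<\mu\le1$ and $f(w)-\bar f\ge\frac\mu2\|w-\bar w\|_{M_C}^2$ for all $w$. Then, for all $w$,*
$$f(T_C(w))-\bar f\le(1-\mu/4)(f(w)-\bar f).$$

**Proof** The function $\frac12(1-s)_+^2$ is convex and has a 1-Lipschitz derivative. The quadratic $\frac12(\max\{1,s_0\}-s)^2$ has the same value and derivative at $s=s_0$, and has second derivative one. Hence
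$$f(v)\le F_w(v)\le f(v)+\tfrac12\|v-w\|_{M_C}^2 .$$
Take $v=w+\frac\mu2(\bar w-w)$. By convexity and the hypothesis,
$$f(T_C(w))-\bar f\le\Big(1-\frac\mu2\Big)(f(w)-\bar f)+\frac{\mu^2}8\|w-\bar w\|_{M_C}^2\le\Big(1-\frac\mu4\Big)(f(w)-\bar f).\qquad\square$$

**Theorem 4.3 Iteration Bound and Finite Termination** *Let the labels be independent and satisfy (5), and let (7) hold. Put $\mu:=2^{-14}\lambda_{\min}(M^{-1}N)$. With probability at least $1-\delta$, both of the following statements hold.*

*(i) Every sequence satisfying (19), including the LSVM sequence with $\alpha=1/\nu$, satisfies*
$$f(w^k)-\bar f\le(1-\mu/4)^k\big(f(w^0)-\bar f\big).$$

*(ii) Let $\zeta$ be the minimum of $1$ and the nonzero numbers among $|1-H_i\bar w|$. Algorithm 4.1 stops at the exact solution $\bar w$ after solving at most*
$$\frac4\mu\ln\frac m{\mu\zeta^2}+2$$
*Newton systems.*

*When all $\eta_i$ equal $\eta>0$, we have $1/\mu=O(1/\eta)$ in case (a) of Section 2, and*
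$$1/\mu=O\big((1+\kappa)\,\eta^{-1}\ln^2(m(1+\kappa)/\delta)\big)$$
*in case (b).*

**Proof** Inequality (18) gives the hypothesis of Lemma 4.2 with $C=\emptyset$. This proves (i). The last assertion follows from $N\succeq\theta\eta M$.

For (ii), we have $f(0)=m/2$ and $\bar f\ge0$, so
$$\|w^k-\bar w\|_M^2\le\frac m\mu(1-\mu/4)^k .$$
If $k>\frac4\mu\ln\frac m{\mu\zeta^2}$, then
$$|H_i(w^k-\bar w)|\le\|w^k-\bar w\|_M<\zeta\quad\text{for every }i.$$
The set $S$ in (4) then contains every $i$ with $H_i\bar w<1$ and no $i$ with $H_i\bar w>1$. The equation $\nabla f(\bar w)=0$ can therefore be written as
$$\Big(\frac I\nu+H_S'H_S\Big)\bar w=H_S'e .$$
Thus $\hat w^k=\bar w$. $\square$

Points of high leverage prevent us from taking $\theta=1$. There cannot be many of them, so they can be kept in memory and treated exactly. That a few rows account for all high leverage was shown in [5], and the determinant potential used below appears in online row sampling [6].

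**Theorem 4.4 Few Passes for Arbitrary Data** *Let the points and $\nu>0$ be arbitrary. Let the labels be independent and satisfy (5) with all $\eta_i=\eta>0$, and let $\delta\in(0,1)$. One pass over the points, without their labels, selects a set $C$ with*
$$|C|\le p_0:=\frac{n\ln(1+\kappa m)\,\ln^2(m/\delta)}{c_0\eta}$$
*such that, with probability at least $1-\delta$, the iteration $w^{k+1}=T_C(w^k)$ satisfies*
$$f(w^k)-\bar f\le(1-2^{-16}\eta)^k\big(f(w^0)-\bar f\big).$$
*Each iteration reads the data once and then solves (20) in memory. At most $p_0+1$ points and $O(n^2)$ further numbers are needed to select $C$ and to form (20).*

**Proof** Put $\tau_0:=c_0/\ln^2(m/\delta)$. Maintain a buffer of points, initially empty, and a matrix $N_0$, initially $I/\nu$. Add each point to the buffer as it is read, and then do the following.

1. Let $U$ be the whole buffer, and write $N_U:=N_0+\eta\sum_{i\in U}x_ix_i'$.
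2. While some $i\in U$ has $x_i'N_U^{-1}x_i>\tau_0$, remove one such $i$ from $U$.
3. Replace $N_0$ by $N_U$, and release the points remaining in $U$ from the buffer.

Each removal in step 2 multiplies $\det N_U$ by
$$1-\eta\,x_i'N_U^{-1}x_i\le\exp(-\eta\tau_0).$$
Throughout, $I\preceq\nu N_U\preceq(1+\kappa m)I$. Each execution of step 2 therefore makes at most $n\ln(1+\kappa m)/(\eta\tau_0)=p_0$ removals. Only the removed points stay in the buffer. Let $C$ be the final buffer.

The matrix $N_0$ never decreases in the semidefinite order. Hence every released point satisfies $x_i'N^{-1}x_i\le\tau_0$ for the final matrix
$$N=\frac I\nu+\eta\sum_{i\notin C}x_ix_i'.$$
This is (7) with $\theta=1$, with $\eta_i=\eta$ outside $C$, and with $\eta_i=0$ in $C$. The set $C$ does not depend on the labels, so Theorem 3.3 applies. Since $N\succeq\eta M_C$, Lemma 4.2 holds with $\mu=2^{-14}\eta$.

Finally, up to an additive constant, (20) is determined by the labeled points in $C$, the fixed matrix $M_C$, and the vector $\sum_{i\notin C}\max\{1,H_iw\}H_i'$. One pass computes this vector. $\square$

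## 5 Sharpness of the Bounds

The examples in this section concern LSVM for problem (1) without an offset coordinate. All are built from one block.

**Proposition 5.1 A Slow Block** *Let $n=1$, and take $p$ points equal to $1$ and $p$ points equal to $\beta$, where $0<\beta\le1/20$. Suppose that $\nu\ge1/(p\beta^2)$ and that each of the two groups has at most $2\beta^2p$ negative labels. Then $f(0)=p$, and the LSVM iterates from $w^0=0$ satisfy*
$$f(w^k)-\bar f\ge p/48\quad\text{for all }k\le1/(80\beta^2).$$

**Proof** For $w\ge1$, only positively labeled points of the second group contribute positively to $-\nabla f(w)$. Hence $-\nabla f(w)\le p\beta$. Since $M\ge p$, we get $T(w)\le w+\beta$ for $w\ge1$. The map $T$ is nondecreasing, because $\nabla f$ is $M$-Lipschitz. By induction, for $k\le1/(80\beta^2)$,
$$w^k\le1+k\beta\le\frac1{16\beta}.$$

At $w=1/(8\beta)$ we have
$$-\nabla f(w)\ge p\beta\Big(\frac78(1-2\beta^2)-\frac94\beta^2-\Big(2\beta+\frac14\Big)-\frac18\Big)\ge\frac{p\beta}3 .$$
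The four terms come from the positive and the negative points of the second group, the negative points of the first group, and the regularization term. By convexity,
$$f(w^k)-f\Big(\frac1{8\beta}\Big)\ge\frac{p\beta}3\cdot\frac1{16\beta}=\frac p{48}.\qquad\square$$

### 5.1 Noise is necessary

Take $m=2p\ge800$, $\nu=1$, $\beta^2=1/p$, and all labels positive. Then $\kappa=1$ and every leverage score is at most $2/m$. Nevertheless LSVM needs more than $m/160$ iterations to bring the objective error below $1/48$ of its initial value.

### 5.2 The factor $1/\eta$ is necessary

Take $\eta\le1/400$, $\beta^2=\eta$, $\nu=1$ and $p\ge1/\eta$. Make each label negative with probability $\eta$. By Chernoff's inequality, Proposition 5.1 applies with probability at least $1-2\exp(-\eta p/3)$, and LSVM then needs more than $1/(80\eta)$ iterations. For large $p$ this example falls under case (a), so the dependence on $\eta$ in Theorem 4.3(i) has the correct order.

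### 5.3 The leverage threshold is nearly optimal

Fix $\eta\in(0,1/2]$ and let $p=\lfloor\ln m/(16\eta)\rfloor$. Place $\lfloor m/(2p)\rfloor$ blocks on separate coordinate axes, and let any remaining points be zero. Take $\nu=1/\beta^2$, and make each label negative with probability $\eta$. For large $m$, all leverage scores are at most $1/p\le17\eta/\ln m$.

A given block has no negative label with probability $(1-\eta)^{2p}\ge m^{-1/4}$. Hence some block has no negative label with probability tending to one, uniformly in $\beta$. The iteration separates by coordinates, so on that event the objective error stays at least $p/48$ for $1/(80\beta^2)$ iterations. This number is unbounded as $\beta\to0$ with $m$ fixed. The threshold of order $\eta/\ln^2m$ in case (a) therefore cannot be raised to $17\eta/\ln m$.

## 6 Conclusion

We have shown that independent label noise forces the squared-slack support vector machine objective to grow quadratically in a least squares norm. No distribution is assumed for the points. When leverage scores are small, LSVM and a safeguarded finite Newton method consequently converge at a rate determined by the noise level alone. For arbitrary points and any $\nu$, the same rate is attained by treating a number of points nearly linear in the dimension exactly. It remains open whether the Newton method with only an Armijo stepsize obeys a comparable bound, and whether the squared logarithm in (7) can be replaced by a single logarithm.
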